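# Computing exact maximum generalised flows in $m^{3/2+o(1)}\log B$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact solutions of the maximum generalised flow problem in networks with $n$ nodes and $m$ arcs, whose gain factors, finite capacities and supplies are ratios of integers bounded by $B$. Scaling and interior-point algorithms need linearly many digits of precision to identify an optimal flow, so their bounds are at least of order $mn$. We show that most of these digits can be computed on small parts of the network. The result is a randomised algorithm which, with high probability, finds an exact maximum flow using $m^{3/2+o(1)}\log B$ arithmetic operations on rationals of polynomial length. The best earlier exact bounds known to us are Radzik's $\tilde O(m^2n\log B)$ and Olver and Végh's $\tilde O(m^3)$.

## 1 Introduction

Flow which passes through an arc $e$ of a generalised network is multiplied by a gain factor $\gamma(e)$. Given supplies at the nodes and capacities on the arcs, the maximum generalised flow problem asks how much can be delivered to a sink. Unlike ordinary flows, optimal generalised flows have huge denominators, and the values of two basic flows may differ by only $B^{-\Omega(n)}$. This makes exact solutions much more expensive than approximate ones.

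Interior-point methods solve the problem exactly in $\tilde O(m^{1.5}n^2\log B)$ time [1]. They reach additive error $\epsilon$ much faster: in $\tilde O(m^{1.5}\log^2(B/\epsilon))$ time for lossy networks [2], and in $\tilde O((m+n^{1.5})\,\mathrm{polylog}(B/\epsilon))$ time in general [3]. An exact answer, however, requires $\log(1/\epsilon)=\Omega(n\log B)$. Even a solver with running time $O(m\log(1/\epsilon))$ would give only a bound of order $mn\log B$.

Polynomial combinatorial algorithms begin with Goldberg, Plotkin and Tardos [4]. Goldfarb, Jin and Orlin [5] obtained $\tilde O(m^3\log B)$, and Radzik [6] lowered this to $\tilde O(m^2n\log B)$ by shrinking the network during the computation. Végh [7] gave the first strongly polynomial algorithm, and Olver and Végh [8] improved it to $O(m^2(m+n\log n)\log m)$.

We prove a bound of $m^{3/2+o(1)}\log B$ arithmetic operations. It improves on [8] if $\log B\le m^{3/2-\epsilon}$, and it is below $mn\log B$ if $m\le n^{2-\epsilon}$, for any constant $\epsilon>0$. As in [5–8], we count arithmetic operations and not bit operations. Writing down an optimal flow may take $\Omega(n^2)$ bits.

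Our starting point is Radzik's observation that a very small non-zero supply must be composed of many input numbers. He uses it to contract arcs and by-pass nodes once the remaining supplies are $B^{-\Omega(n)}$. We start shrinking at precision about $B^{-\sqrt m}$, and this raises three difficulties.

1. Node prices differ by factors up to $B^{n}$, so different parts of the network reach this precision at different times. We give a scaling algorithm whose work is charged only to the nodes whose prices change.
2. A cycle with gain extremely close to 1 can leave large flows undetermined. We prove a dual counterpart of Radzik's observation: below $B^{-\Theta(\sqrt m)}$, the log-gains of nearly tight cycles have only $\tilde O(\sqrt m)$ orders of magnitude. The algorithm skips all the others.
3. We cannot afford to recompute the by-passing paths whenever the network changes. We compute them once for each of $\tilde O(\sqrt m)$ random nodes.

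Several ideas come from earlier work. Minimum-cost flows with costs $-\ln\gamma$ are used in [4], and the raising of prices follows [7, 8]. Contraction based on proximity goes back to Tardos [9] and Orlin [10]. Hitting long paths by random nodes is due to Ullman and Yannakakis [11]; Karczmarz, Nadara and Sokołowski [12] combine hitting sets with bounds on denominators for rational shortest paths. Keeping a reserve at every node to make a flow computation local is as in [13]. The counting argument in Section 6 is a form of a lemma of Goemans reported in [14]. The barrier method in Section 7 adapts [15, 16].

## 2 Definitions

The input has non-negative finite supplies and capacities, positive gain factors, and no isolated nodes. A flow must respect the capacities, and the net outflow of each node other than the sink must not exceed its supply.

We count additions, subtractions, multiplications, divisions, comparisons and roundings of rationals whose length is polynomial in $m$ and $\log B$. Rounding serves only to truncate numbers. Logarithms are evaluated to polynomially many bits, which takes polylogarithmically many operations [17].

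**Normal form.** Replace each arc $e=(u,v)$ of capacity $c$ by two nodes:

- a node $q_e$ with supply $Bc$, and with arcs $(q_e,u)$ and $(q_e,v)$ of gains $1/B$ and $\gamma(e)/B$;
- a node $q'_e$ with supply $-c$, and with an arc $(u,q'_e)$ of gain 1.

The flow on $e$ is the flow on $(q_e,v)$ divided by $B$. Add unit-gain arcs from the old sink to a new node $t'$ and from $t'$ to a new sink $t$. To let nodes dispose of surplus, add a path of $O(m)$ arcs of gain $1/B$ ending at $t'$. Join all old nodes and all $q_e,q'_e$ to its first node by unit-gain arcs. By Cramer's rule, distinct values of basic flows differ by at least $B^{-O(m)}$. So if the path is long enough, an optimal basic flow in the new network gives a maximum flow in the input.

Call the new network $G$, let $N=O(m)$ be its number of nodes and arcs, and replace $B$ by $\max\{B^2,N\}$. Network $G$ is acyclic and uncapacitated, and its gains lie in $[1/B,1]$. Every node can reach $t$, and $t$ has one arc. The *excess* of a node $v$ is its supply $b(v)$ plus the arriving flow minus the departing flow. A flow in $G$ must have zero excess at every node except $t$. We assume that $N$ is large and $\log B\le N^2$, since otherwise the algorithm of [8] is fast enough.

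A walk may use an arc backwards, with the inverse gain. The following fact from [6] is immediate.

**Lemma 1.** *Convert the supplies of a $k$-node tree in $G$ to one of its nodes, using the gains of the tree paths. Their total is a fraction with denominator at most $B^{2k}$.*

**Perturbation.** Let $\delta=B^{-200N}$. Multiply each gain by $(1+\delta)^{i}$, with $i$ chosen independently and uniformly from $\{1,\dots,N^3\}$. From now on gains are perturbed unless we say otherwise.

The usual isolation argument [18] applies. If an optimal flow uses $e$, then increasing $\gamma(e)$ strictly increases the optimum, so no optimal flow avoids $e$ afterwards. Hence, with the other gains fixed, at most one value of $\gamma(e)$ admits optimal flows of both kinds. With probability $1-N^{-2}$ all optimal flows therefore have the same support, and so the optimal flow $f^*$ is unique. Let $z^*$ be its value and $F$ its support.

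**Prices.** For positive prices $p$, the *slack* of an arc $e=(u,v)$ is
$$\sigma(e)=\ln\frac{p(u)}{\gamma(e)p(v)} .$$
The dual problem asks for prices with non-negative slacks and with price 1 at $t$. Fix a strictly complementary optimal dual solution $y$, with slacks $\sigma^*$. Then $\sigma^*(e)=0$ exactly when $e\in F$. The set $F$ is a forest, since a cycle in it would have gain 1 and $f^*$ would not be unique. By taking $y$ close to a dual vertex we may assume $B^{-2N}\le y\le B^{2N}$.

Put $\rho(v)=p(v)/y(v)$, so that $\sigma(e)-\sigma^*(e)=\ln\rho(u)-\ln\rho(v)$. The *worth* of flow $f(e)$ on $e=(u,v)$ is $f(e)y(u)$, and its *priced amount* is $x(e)=f(e)p(u)$. On arcs with $\sigma^*=0$, worths behave as an ordinary flow. The algorithm does not know $f^*$, $y$ or $\rho$.

**Parameters.** We use
$$\ell=\lceil\sqrt N\rceil,\quad \Gamma=N^{10},\quad Q=N^{20},\quad R=Q^{10},\quad e^\eta=1+Q^{-5},$$
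$$K=\lceil 2\ell\log_R B\rceil,\qquad \Lambda=B^{\lceil c_0\ell\log^2N\rceil},$$
where $c_0$ is a large constant.

**Subroutines.** We use the following two results, and a third which is stated in Section 7.

- **(T1)** A minimum-cost flow problem with $\mu\le N^{O(1)}$ arcs and integer data bounded by $N^{O(1)}$ can be solved deterministically, with optimal potentials, in $\mu N^{o(1)}$ time [15, 19]. This includes solving difference constraints.
- **(T2)** Single-source shortest paths with real, possibly negative, weights on $\mu$ arcs can be computed in $\mu^{1+o(1)}$ operations with high probability [20]. We apply this to the weights $-\ln\gamma(e)$, rounded up to polynomially many bits. It gives exact highest-gain paths in networks without flow-generating cycles.

## 3 An underlying price-raising algorithm

Our main result is the following.

**Theorem 1.** *Let a generalised network have $m$ arcs, and let its gain factors, finite capacities and supplies be ratios of integers at most $B$, where $B\ge2$. A randomised algorithm computes an exact maximum flow with probability $1-O(m^{-2})$, using $m^{3/2+o(1)}\log B$ arithmetic operations on rationals of polynomial length.*

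The computation consists of *stages*. Each stage works on a reduced network and multiplies the price of the sink by about $\Lambda$. This section specifies what a stage does.

**Reduced networks.** The nodes of a *reduced network* are disjoint sets of nodes of $G$, each contained in one tree of $F$. The ratios of $y$ between the members of a node are known. They are used to express supplies and gains in the units of one representative member, which is $t$ for the node containing $t$. The prices of the members are kept proportional to $y$.

An arc stands for a walk in $G$ of length $N^{O(1)}$ which uses only arcs of $F$ backwards. Thus its slack $\sigma^*$ is a sum of non-negative terms along the walk. The *weight* $w(v)$ of a node is one plus its degree.

**Links.** A *link of level $h$*, for $h\in\{1,2,\dots,\infty\}$, is an arc known to satisfy $\sigma^*(e)\le R^{-h}$. We maintain a forest of at most $N^2$ links, all of slack $\sigma=0$. The forest may contain former nodes. In its stored form these are pruned if they are leaves and suppressed if they have degree two, so its size is linear in the number of current nodes.

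The current nodes in one tree form a *group*. The *level* of two nodes is the least level of a link on the path between them, or 0 if they are in different groups. The level of an arc is the level of its ends. If $u$ and $v$ have level $h\ge1$, then
$$|\ln\rho(u)-\ln\rho(v)|\le N^2R^{-h}. \tag{1}$$

For an arc between different groups define the integer cost $k(e)=\lceil\sigma(e)/\eta\rceil+1$. Then $k(e)\ge0$ exactly when $\sigma(e)>-2\eta$. By (1) and $\sigma^*\ge0$, every directed cycle of groups has positive cost. Multiplying the prices in each group $C$ by $e^{\eta\pi(C)}$, for integers $\pi(C)$, replaces the costs by the reduced costs with respect to $\pi$.

The finite levels belong to a growing set of integers $H=\{h_0<h_1<\cdots\}$, initially $\{0,\dots,K\}$. We put $h_j=\infty$ beyond its last element. An arc of finite level $h_j$ has *rank* $j$. Let $X_j=Q^{j+2}$. The next lemma is proved in Section 6.

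**Lemma 2.** *The set $H$ never has more than $K+O(\ell\log^2N)$ elements.*

We can therefore choose $c_0$ so that $N^{O(1)}X_j\le\Lambda$ for all ranks $j$.

**A stage.** The input to a stage is a reduced network of total weight $M\le N^2$, prices, links, and a lower bound $z$ on $z^*$.

The analysis also uses a *reference flow* $f\ge0$ on the arcs with $\sigma^*=0$, which the algorithm does not know. When $z^*$ is subtracted from the supply of the sink, the excess of $f$ at each node $v$ is $r^+(v)-r^-(v)$, where $r^+,r^-\ge0$. We require the following for a constant $c$.

- **(A1)** Links have slack 0, and all arcs have slack greater than $-2\eta$.
- **(A2)** $x(e)\le N^cX_j$ for every arc of rank $j$, and $\sum_v r^+(v)p(v)\le N^c$.
- **(A3)** $y(v)\le N^cp(v)/p(t)$ for all $v$, and $N^{-c}\le(z^*-z)p(t)\le N^c$.
- **(A4)** $r^-(v)p(v)\le\Lambda^{-2}/2$ for all $v$, and $p(t)\sum_vr^+(v)y(v)\le\Lambda^{-2}$.

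**Theorem 2.** *Given such an input, one can compute new prices $p'$, new links and a new $z$ for which (A1)–(A3) hold with $c=11$ and the same $f$. The prices satisfy*
$$\Lambda\le p'(t)/p(t)\le\Lambda^2,\qquad N^{-O(1)}\le p'(v)/p(v)\le\Lambda^3 .$$
*The number of operations is $N^{o(1)}\sum_v w(v)\bigl(1+|\ln(p'(v)/p(v))|\bigr)$.*

Theorem 2 is proved in Section 5. Applied to the whole of $G$ in every stage, it would give a quadratic bound. The next section removes each arc of $G$ after the prices of its ends have grown by $\Lambda^{O(1)}$.

## 4 Reducing the network between stages

The first stage works on $G$ with no links. It starts from $p(t)=B^{-3N}$, $p(v)=1/(NB)$ for $v\ne t$, and $z=-1/p(t)$. Conditions (A1)–(A4) hold for $f=f^*$. We stop when $p(t)\ge B^{20N}$, so there are at most $\ell$ stages.

Between consecutive stages and during a stage, taken together, a price will change by a factor between $N^{-O(1)}$ and $2\Lambda^3$. Hence prices stay below $B^{100N}$, and no price ever falls by more than a factor $\Lambda$ in total.

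**Hubs and segments.** Call an arc of $F$ *thick* if $f^*(e)\ge1/\Lambda$, and *thin* otherwise. A *block* is a connected component of the thick arcs; single nodes count as components. A block is *small* if it has fewer than $\ell$ nodes and does not contain $t$.

The converted total supply of a small block is balanced by thin arcs, so its absolute value is at most $N(2B)^{\ell}/\Lambda$. By Lemma 1 it is zero for the unperturbed gains. For the perturbed gains it is therefore at most $\delta B^{N}$.

The *hubs* are $t$ and a random set which contains each node of $G$ independently with probability $10\ln N/\ell$. With probability $1-O(N^{-2})$ there are $O(\ell\log N)$ hubs, every block which is not small contains one, and so does every path of $F$ with $\ell$ nodes.

Contract the blocks, and decompose the worth on the thin arcs into at most $N$ paths from blocks with net outflow to blocks with net inflow. Remove from $f^*$ the paths which begin or end in a small block. This leaves conservation errors below $B^{-190N}$. They are too small to affect any estimate below, and we ignore them.

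Complete each remaining path with thick arcs to a path in $F$ between two hubs, and cut it at every hub. We call the pieces *segments*. A segment has at most $\ell$ arcs and passes thin arcs forwards. The worth on a thin arc is the total worth of the segments through it.

**Procedure Reduce.** An arc of $G$ *survives* until it is deleted or its ends are contracted into one node. A *hub node* is a node which contains a hub.

We keep a matrix $d$ of gains between hub nodes, initially the identity. It is closed under concatenation, that is, $d(u,v)\ge d(u,q)d(q,v)$. Its non-zero off-diagonal entries are arcs called *shortcuts*. A hub is *registered* when its incoming shortcuts have been computed.

After each stage we do the following.

1. For each hub node $q$ which did not take part in the stage, replace $p(q)$ by the minimum of $\Lambda^3p(q)$ and the values $p(u)/d(u,q)$ over the hub nodes $u$ which did.
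2. Contract the links of level $\infty$, and close $d$.
3. Register each unregistered hub $h'$ with price at least $\Lambda^4$, as follows. Let $G^+$ be the whole of $G$, together with arcs in both directions between each member of a node and its representative, with gains given by the ratios of $y$. By (T2), find highest-gain paths in $G^+$ from all hubs to $h'$. Enter in $d$ those with slack at least $-N^{-4}$, and close $d$.
4. Delete every surviving arc whose tail in $G$ has price at least $\Lambda^{10}$.
5. Raise the prices of groups by factors at most 2, so that all surviving arcs and shortcuts have slack greater than $-2\eta$. Hub nodes which did not take part in the stage count as singleton groups.
6. Call a node *young* if it has a surviving arc or an unregistered hub. A node is *active* if it is young, or contains $t$, or is a hub node with $|b(v)|p(v)\ge\Lambda^{-3}$. The other hub nodes are *dormant*, and the remaining nodes are discarded.

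The next stage works on the active nodes, with the surviving arcs and the shortcuts between them. Its total weight is $O(N\log^2N)$. A dormant node which becomes active enters the link forest as a new isolated vertex. So the forest has at most $N^2$ vertices in all.

**The reference flow.** We maintain a flow $f$ which satisfies conservation at all nodes, including the dormant ones. Initially it is $f^*$. It changes according to two rules.

- When an arc is deleted, each segment through it which has not yet been *switched* is switched. Its worth is taken off its path and put on a single arc from its first hub to its last. This arc is a shortcut if the last hub is registered. Otherwise it is a *virtual arc*, unknown to the algorithm, until that hub is registered.
- After Step 6, the flow on the arcs incident with dormant nodes is decomposed into cycles, which are dropped, and paths with dormant inner nodes. Each path is replaced by one arc, which is virtual if the last arc of the path is virtual and a shortcut otherwise. A dormant node then sends only its own supply or receives only its own demand.

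A path of shortcuts with $\sigma^*=0$ can be replaced by one such shortcut, because $d$ is closed and $y$ is feasible. The next lemma shows that the first rule is also well defined.

**Lemma 3.** *Only thin arcs are deleted, and every surviving thick arc carries at least $1/(2\Lambda)$. When a hub $h'$ is registered, every segment from a hub $h$ to $h'$ yields a shortcut with $\sigma^*=0$.*

*Proof.* After Step 2 a surviving arc has finite level, so $x(e)\le\Lambda$ by (A2). Thus an arc carries at most $\Lambda^{-9}$ when it is deleted, and by induction it is thin. A segment switched at that time carries at most $(2B)^\ell\Lambda^{-9}$ on each of its arcs. All segments together change the flow on a thick arc by less than $1/(2\Lambda)$.

Now walk along a segment towards its start, beginning at a node with price at least $\Lambda^a$, where $4\le a\le9$. We claim that after $i$ arcs the price is at least $\Lambda^a/(2B)^i$. There are four kinds of arcs.

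- For an arc inside a node, the prices of the ends differ by a factor at most $2B$.
- For a surviving arc which the segment passes forwards, (A1) gives the claim.
- A deleted arc is thin, so it is passed forwards, and its tail has price at least $\Lambda^9$.
- A surviving arc passed backwards cannot occur. It would be thick and have a tail of price at least $\Lambda^3$, contradicting $x(e)\le\Lambda$.

Taking $a=4$ shows that a segment ending at $h'$ gives a path in $G^+$ with $\sigma^*=0$. So the highest-gain path has the same gain as the segment.

It remains to check that Step 3 accepts it. If the segment has no deleted arc, its slack is at least $-2\eta\ell$. Otherwise the claim with $a=9$ gives $p(h)\ge\Lambda^9/(2B)^\ell$. Since $h'$ was not registered earlier, $p(h')\le2\Lambda^7$. The slack is then positive. ∎

Call virtual arcs and arcs incident with dormant nodes *hidden*. The reference flow of the next stage is $f$ without the hidden arcs. Thus $r^+$ is the hidden outflow and $r^-$ is the hidden inflow.

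**Lemma 4.** *After Reduce, conditions (A1)–(A4) hold with an absolute constant $c$.*

*Proof.* (A1). Step 1 leaves all shortcuts with slack greater than $-2\eta$. This is clear for those entering $q$ from a node of the stage. For a shortcut leaving $q$, use the growth bound $\Lambda^3$ if the minimum is $\Lambda^3p(q)$, and closure of $d$ otherwise. After Steps 2 and 3 all slacks are at least $-N^{-3}$. The costs $k$ have no negative cycle, so Step 5 is one application of (T1), and it changes logarithms of prices by $O(N^{-2})$.

(A3). We show that $y(v)\le2N^{11}p(v)/p(t)$ for both active and dormant nodes. Theorem 2 gives the bound with $N^{11}$ for the nodes of the stage. Step 1 extends it to the others, because $y(q)\le y(u)/d(u,q)$ and $p(t)$ grew by at most $\Lambda^2$. Step 5 loses a factor at most 2, here and in the bounds on $(z^*-z)p(t)$.

(A4). Price the flow delivered by each hidden arc at its head. Virtual arcs deliver at most $\Lambda^{-4}$ in total, since switched segments carry at most $(2B)^\ell\Lambda^{-9}$ and unregistered hubs have prices below $2\Lambda^4$. The other hidden arcs deliver at most $2N\Lambda^{-3}$, by (A1) and the definition of dormant nodes. This bounds $r^-$. By the bound on $y$ just proved, the total worth on hidden arcs is at most $\Lambda^{-2}/p(t)$, which bounds $r^+$.

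(A2). After Step 1, every arc of rank $j$, hidden or not, has $x(e)\le N^{11}X_j$. For a hidden arc with an active tail this follows from the bound on $\sum r^+p$. For a dormant tail $q$ it follows from $|b(q)|p(q)\le1$.

Each of the two rules replaces polynomially many paths by single arcs. Suppose that a path of worth $\varphi$ from $u$ to $v$ is replaced, and that $u$ and $v$ have level $h_j$ before the forest is pruned. Take the first arc $e$ on the path with level at most $h_j$. The path reaches $e$ within the group of $u$, where $\rho$ is constant up to a factor 2. The worth on $e$ is at least $\varphi$; for a thick arc this follows from the proof of Lemma 3. If $e$ is passed backwards, then $\rho$ at its head is at most twice $\rho$ at its tail. Hence $\varphi\rho(u)=O(x(e))$.

The flows on thick arcs at most double. So all arcs of rank $j$ still have $x(e)\le N^{O(1)}X_j$.

Finally, a hidden arc between different groups has rank 0. A hidden arc within a group has about the same priced flow at both ends, and this is below 1 by the proof of (A4). Therefore $\sum r^+p\le N^{O(1)}$. None of these exponents depends on the number of stages. ∎

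**Proof of Theorem 1.** We first recover the optimal flow. After the last Reduce, let $T$ be the set of arcs of $G$ which lie on unit-gain cycles of $G^+$. It is found by one application of (T2) and a strong-components computation on the tight arcs. Arcs of $T$ have $\sigma^*=0$, so $T\subseteq F$. By induction over the contractions, the members of every node are connected by $T$.

Let $e\in F\setminus T$, and let $S$ be a side of $e$ in its tree of $F$ which does not contain $t$. Then $S$ is a union of nodes. The worth of $f^*$ on $e$ is $|\sum_{v\in S}b(v)y(v)|$, which is at most the total worth of $f$. By Lemma 4 this is at most $N^{O(1)}\Lambda/p(t)$. Hence $f^*(e)\le B^{-16N}$.

Now solve the conservation equations on the forest $T$ with the unperturbed gains, leaving one root in each tree, and making $t$ a root. The flows and the excesses at the roots are within $B^{-14N}$ of those of $f^*$. By Lemma 1 they have denominators at most $B^{2N}$. So the flows are non-negative, and all roots except $t$ have excess zero. The value is within $B^{-14N}$ of $z^*$, and $z^*$ is at least the unperturbed optimum. That optimum also has denominator at most $B^{2N}$, so the flow is optimal.

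We now count operations. Each execution of Reduce costs $N^{1+o(1)}$, apart from registrations and updates of $d$. There are $O(\ell\log N)$ registrations and contractions of hub nodes. Each costs $N^{1+o(1)}$, including the quadratic-time update of $d$. The total is $N^{3/2+o(1)}$.

In the bound of Theorem 2, the terms 1 and the falls of prices contribute $N^{1+o(1)}$ per stage. It remains to sum the increases of $\ln p(v)$, multiplied by the weights.

While an arc of $G$ survives, its ends have prices below $\Lambda^{11}$ at the start of each stage. All prices except $p(t)$ start from $1/(NB)$. So each arc contributes $O(\log\Lambda)$, and the one arc at $t$ contributes $O(N\log B)$.

A hub node has $O(\ell\log N)$ shortcuts. We show that the total increase of $\ln p$ over all active hub nodes is $\tilde O(N\log B)$. The node containing $t$ contributes $O(N\log B)$.

*Young hub nodes.* Sum, over the hub nodes, the positive part of $\ln(\Lambda^{14}/p_{\min})$, where $p_{\min}$ is the least price of a member. The sum starts at $\tilde O(N\log B)$, and each increase at a young hub node lowers it by the same amount. Contracting two hub nodes does not raise it. A node with $i$ members and no hub is connected by arcs of $F$, so absorbing it raises the sum by at most $i\ln(2B)$. This happens at most once for each node of $G$. Falls of prices add $\tilde O(N)$ in total.

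*Other hub nodes.* A hub node which is not young stays unchanged until it is contracted with another hub node. So $O(\ell\log N)$ such nodes ever occur. If such a node $v$ is active and does not contain $t$, then $\Lambda^{-3}\le|b(v)|p(v)\le\Lambda^2$; the upper bound follows from (A2) and (A4). Each therefore contributes $O(\log\Lambda)$.

Since $\log\Lambda=\tilde O(\ell\log B)$, the total number of operations is $N^{3/2+o(1)}\log B$. Every gain used is that of a walk of polynomial length. Each of the polynomially many updates of a price adds polynomially many bits. So all numbers have polynomial length. If a random choice fails, we stop when the operation bound is exceeded. ∎

## 5 Computation of one stage

In this section we prove Theorem 2. A quantity is *negligible* if it is $O(1/Q)$, even when summed over all nodes and arcs.

**Supplies and invariants.** The stage first divides all prices by a fixed power of $N$. Call the result $p_0$. For the duration of the stage it subtracts $z$ from the supply of the sink, and adds an artificial supply $\Lambda^{-2}/p_0(v)$ at each node $v$. The excess $r(v)$ of $f$ is now at least $r^+(v)+\Lambda^{-2}/(2p_0(v))$, and at the sink it has the further term $z^*-z$.

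Let $V$ be the set of nodes. Put $\beta(S)=\sum_{v\in S}b(v)p(v)$ and $\mathrm{loss}(e)=f(e)(p(u)-\gamma(e)p(v))$ for $e=(u,v)$. Then
$$\beta(S)=(\text{net outflow of }x\text{ from }S)+\sum_{v\in S}r(v)p(v)+\sum_{\mathrm{head}(e)\in S}\mathrm{loss}(e). \tag{2}$$

The algorithm keeps an ordinary flow $g$ between groups, in multiples of $1/R$, on the arcs with $k(e)=0$. Initially $g=0$. Define $\mathrm{ex}(C)$ as $\beta(C)$ plus the net inflow of $g$ into the group $C$. The invariants are (A1) and
$$z\le z^*,\qquad x(e)\le X_j\ \text{ for rank } j,\qquad \beta(V)\le\Gamma/2,\qquad \sum_C|\mathrm{ex}(C)|\le\Gamma .$$

By (1), an arc of rank $j\ge1$ has $|\mathrm{loss}(e)|\le2N^2R^{-h_j}x(e)$, and an arc of level $\infty$ has no loss. An arc of rank 0 has $-3\eta x(e)\le \mathrm{loss}(e)\le x(e)$. So (2) gives $\sum_C|\beta(C)|\le N^{O(1)}$ for the input. We choose the initial divisor so that this sum is at most 1 and $x(e)\le X_j/8$.

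Under the invariants the negative losses are negligible. Therefore $\beta(V)\ge-1$ and
$$\sum_v r(v)p(v)+\sum_e|\mathrm{loss}(e)|\le\Gamma. \tag{3}$$
Cycles of groups have positive cost, so $g$ is acyclic. It follows that $g(e)\le\sum_C(|\beta(C)|+|\mathrm{ex}(C)|)\le Q^3$.

For any node $u$ of a group $C$ we have
$$\beta(C)=\rho(u)\sum_{v\in C}b(v)y(v)+\text{negligible}. \tag{4}$$
To see this, write $b(v)y(v)$ as $r(v)y(v)$ plus the net worth leaving $v$, and substitute into $\sum_{v\in C} b(v)y(v)(\rho(v)-\rho(u))$. By (1), an internal arc of rank $j$ contributes $O(N^2R^{-h_j}X_j)$. The excesses and the boundary arcs contribute $O((\Gamma+MX_0)N^2/R)$.

**Comparing two flows.** All our information about $f$ and $y$ comes from the following lemma.

**Lemma 5.** *Let $x,x'\ge0$ be ordinary flows in a graph with at most $M$ nodes and $M$ arcs, whose net outflows differ by at most $a$ in total. Let $\tau,\tau'\ge0$ satisfy $x(e)\tau(e)=x'(e)\tau'(e)=0$. Suppose that $\tau'-\tau$ is within $s$, on each arc, of the differences of some node potential.*

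*Form a digraph from the arcs with $\tau'(e)\le Ms$ and the reverses of the arcs with $x'(e)>a$. Then:*

- *(i) if $e$ or its reverse is on a cycle of this digraph, then $\tau(e)\le3M^2s$;*
- *(ii) if the ends of $e$ are in different strong components, then $x(e)\le(M+2)a$.*

*Proof.* Decompose $x-x'$ conformally into paths of total amount at most $a$ and at most $M$ cycles. On such a cycle, forward arcs have $\tau=0$ and backward arcs have $\tau'=0$. Summing $\tau'-\tau$ around it gives
$$\sum_{\text{forward}}\tau'+\sum_{\text{backward}}\tau\le Ms .$$

If $x'(e)>a$, then either $x(e)>0$ or $e$ is a backward arc of one of these cycles. In both cases $\tau(e)\le Ms$. Now sum $\tau'-\tau$ around a cycle of the digraph. Its forward arcs have total $\tau$ at most $2M^2s+Ms$, which proves (i).

For (ii), suppose $x(e)>(M+2)a$. If $x'(e)>a$, then both directions of $e$ are in the digraph. Otherwise $e$ is a forward arc of a cycle of the decomposition with amount greater than $a$. By the displayed inequality, this cycle lies in the digraph. ∎

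Apply the lemma to the graph of groups, with the pairs $(x,\sigma^*)$ and $(g,\eta k)$. By (1)–(3) we may take $a=3\Gamma$ and $s=3\eta$. The digraph consists of the arcs with $k(e)\le3M$ and the reverses of the arcs with $g(e)>3\Gamma$. We call its strong components simply *components*.

An arc between components has $x(e)\le Q=X_{-1}$. Along an arc on a cycle of the digraph, both $\sigma^*$ and $|\sigma|$ are $O(M^2\eta)$. So $\ln\rho$ varies by at most $\omega=O(M^3\eta)$ within a component.

**Procedure Refine.** The input is a union $Y$ of components. The procedure has three parts.

1. For each arc within $Y$ of level at least $K$ with $0<|\sigma(e)|\le N^2R^{-K}$, add to $H$ all integers within distance 2 of $-\log_R|\sigma(e)|$.
2. For each $j$ with $h_j$ finite, form *cell $j$*. Its arcs are the arcs of rank $j$ or $j+1$ which lie within a component of $Y$ and have $\sigma(e)\le N^2R^{-h_j}$. Its nodes are the classes of nodes of mutual level at least $h_{j+2}$ which these arcs touch.
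   - Let $s_j=R^{-h_{j+1}}/Q$. Give each arc a cost which is a multiple of $s_j$ in $[\sigma(e)+s_j,\ \sigma(e)+3s_j]$. If $s_j=0$, use cost 0.
   - Round $\beta$ of each class to a multiple of $X_{j-1}$. Compute a minimum-cost flow $x'$ whose net outflow at each class is within $4MX_{j-1}$ of this number. Let $\tau'$ be the optimal reduced costs.
   - Form the digraph of Lemma 5 with $a=5M^2X_{j-1}$ and $s=4s_j$. Declare the arcs on its cycles to be links of level $h_{j+1}$.
3. Keep a maximum-level spanning forest of the old and new links. In each resulting group, keep one price and reset the others so that all links have slack 0.

**Lemma 6.** *Refine takes $w(Y)N^{o(1)}$ operations, and its new links are valid. It changes prices by factors $e^{\pm2\omega}$, and changes $\beta(C)$ negligibly for the old groups $C$. With the old prices and the new ranks, every arc of rank $j$ with tail in $Y$ has $x(e)\le X_j/8$.*

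*Proof.* Adding elements to $H$ only increases ranks, so it preserves the invariants. Each arc is in at most two cells, and empty cells are not built. The classes are found by processing the links in order of decreasing level.

We check that each cell has polynomially bounded integer data. In units of $X_{j-1}$ this holds for the supplies, by (2) and (3). The arcs of the cell have $|\sigma(e)|\le N^2R^{-h_j}$. So if $h_{j+1}=h_j+1$, the costs are $N^{O(1)}$ in units of $s_j$. If $h_{j+1}>h_j+1$, then $h_j\ge K$, and part 1 ensures that $|\sigma(e)|\le R^{-h_{j+1}}$. Otherwise it would have put an integer between $h_j$ and $h_{j+1}$ into $H$. In particular, all slacks in the cell are 0 if $h_{j+1}=\infty$. Thus (T1) applies.

An arc left out of a cell because of its slack has $\sigma^*>0$, by (1) or by the bound $\omega$. So it carries no reference flow. The other missing arcs which leave or enter a class have $x(e)\le X_{j-1}$. By (2) and (3), $x$ is a feasible solution of the cell, and its net outflows differ from those of $x'$ by at most $a$ in total.

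By (1), $\ln\rho$ varies by at most $s_j/2$ on a class. Hence the cell has no negative cycle, and Lemma 5 applies with $\tau=\sigma^*$. Part (i) gives $\sigma^*\le12M^2s_j\le R^{-h_{j+1}}$ for the new links.

Consider an arc of old rank $j$ in cell $j$. Either its rank increases, and $X_j\le X_{j+1}/8$, or part (ii) gives $x(e)\le(M+2)a\le X_j/8$. Arcs which leave a component have $x(e)\le X_{-1}\le X_0/8$.

Each new group lies within a component, so prices change by factors $e^{\pm2\omega}$. Levels do not decrease, so (4) holds for each old group with both the old and the new prices. Thus $\beta(C)$ changes by $O(\omega|\beta(C)|)$ plus a negligible amount, and this is negligible. ∎

**The main loop.** The algorithm tries to keep a reserve of excess at each group, in proportion to its weight. Let $L=10\lceil\log_2N\rceil$ and $\varepsilon=1/(20L)$, and put
$$D_i=\sum_C\max\{0,\ i\,w(C)-\mathrm{ex}(C)\}.$$
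The stage repeats two operations.

- If $D_1\le1/2$, increase $z$ until the group of the sink has excess $1/4$. Then stop if $p(t)$ is at least $\Lambda$ times its input value.
- Perform one *step*, described next. At this point $D_1>1/2$.

Since $D_L\le D_1+LM$, some $i\le L-2$ has $D_{i+2}\le2D_i$. Fix such an $i$ and put $D=D_i$. Let $P$ be the set of groups with $\mathrm{ex}(C)<(i+1)w(C)$. Then $w(P)\le D_{i+2}\le2D$.

Consider the following minimum-cost circulation problem on the groups and a new node $s_0$.

- Each group has an *offer* arc from $s_0$, with cost 0 and capacity $\max\{0,\mathrm{ex}(C)-iw(C)\}$.
- Each group has a *demand* arc to $s_0$, with cost $-\kappa$ and capacity $\max\{0,iw(C)-\mathrm{ex}(C)\}$. Here $\kappa$ is an integer with $\varepsilon\le e^{\eta\kappa}-1\le1.1\varepsilon$.
- Each arc $e$ between groups has cost $k(e)$ and capacity $Q^4$. If $g(e)>0$, it has a reverse arc with cost $-k(e)$ and capacity $g(e)$.

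Offers and demands are rounded down to multiples of $1/R$. The capacity $Q^4$ is never reached in an optimal solution, because the updated flow $g$ is acyclic. Potentials are normalised to 0 at $s_0$.

Section 7 shows how to solve such a problem in $DN^{o(1)}$ time. A group outside $P$ offers at least its weight. So the groups with saturated offers have total weight $O(D)$, and only these can have positive potential. The step has four parts.

*(a) Probe.* Solve the problem. All costs except $-\kappa$ are non-negative, so there are optimal potentials $\pi$ with values in $[0,\kappa]$. Find them by (T1), working only on the groups with saturated offers and their incident arcs.

Some optimal circulation sends at most $D\le\Gamma$ along each arc. Hence $\pi$ is equal at the ends of each arc with $g(e)>3\Gamma$, and it varies by at most $3M^2$ within a component.

*(b) Refine.* Find an interval of length $N^{80}$ in $[0,1/(2\Gamma\eta)]$ whose interior contains no value of $\pi$. Let $Y$ consist of the groups with potentials above this interior. Then $Y$ is a union of components and $w(Y)=O(D)$. Every arc entering $Y$ has $k(e)\ge N^{80}$, so no flow $g$ enters $Y$. Call Refine on $Y$.

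*(c) Solve again.* Modify the problem by identifying the merged groups, keeping their offer and demand arcs. Recompute $k$, which changes by $O(M^3)$ on arcs incident with $Y$. Drop the arcs from $Y$ to other groups, but keep their reverse arcs.

Now no arc leads from $Y$ to another group, and every negative arc other than a demand arc ends in $Y$. Solve this problem as in Section 7, with $Y$ added to $P$.

The circulation from (a) is still feasible. Its residual arcs have reduced costs at least $-O(M^3)$ with respect to $\pi$, where we choose one of the old potentials for each merged group. An optimal circulation differs from it by cycles of non-positive cost. So the residual arcs of an optimal circulation have reduced costs at least $-O(M^4)$. Taking shortest-path distances, we get optimal potentials within $N^{11}$ of $\pi$.

Replace the negative ones among these potentials by 0. This keeps the reduced costs of residual arcs between groups non-negative. Indeed, a group $C$ with negative potential is outside $Y$. A negative residual arc entering $C$ would be the reverse of a used arc of positive cost leaving $C$. That arc would lie on a used cycle through $s_0$, and along this cycle the potential is non-negative until it enters $Y$.

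So there are integer potentials $\pi'\ge0$ within $N^{11}$ of $\pi$ with three properties:

- residual arcs between groups have non-negative reduced costs;
- $\pi'(C)=0$ unless all offers of $C$ are saturated;
- $\pi'(C)\ge\kappa$ unless all demands of $C$ are saturated.

Find such potentials by (T1), again working only on the groups with saturated offers and their incident arcs.

*(d) Update.* Add the circulation from (c) to $g$. Multiply the prices of each group $C$, and the flow $g$ on its outgoing arcs, by $\theta(C)=e^{\eta\pi'(C)}\le1+2\varepsilon$. Round $g$ down to multiples of $1/R$.

The potentials $\pi'$ fall by at least $N^{79}$ along each dropped arc. So the reverse arcs of the dropped arcs are saturated, and the dropped arcs end with no flow and with positive cost. Thus $k\ge0$ again, and $g$ uses only arcs with $k=0$. No price decreases over the whole step.

We keep the groups in buckets according to $\lfloor\mathrm{ex}(C)/w(C)\rfloor$ and maintain the numbers $D_i$. The whole step then takes $DN^{o(1)}$ operations.

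**Number of operations.** Let $\Theta=D_1+\dots+D_L$ and
$$\Pi=\Theta+\frac1\varepsilon\Bigl(\beta(V)-2L\sum_vw(v)\ln\frac{p(v)}{p_0(v)}\Bigr).$$

**Lemma 7.** *A step decreases $\Pi$ by at least $D/2$. Increasing $z$ does not increase $\Pi$.*

*Proof.* Removing a unit of excess raises $\Theta$ by at most $L$ and lowers $\beta(V)/\varepsilon$ by $20L$. This proves the second claim.

For the first claim we omit negligible terms. Let $\nu$ be the amount sent through $s_0$ in (c). It moves from groups which stay at or above $iw(C)$ to groups which stay at or below $iw(C)$. So $D_i$ falls by $\nu$, and none of $D_1,\dots,D_L$ rises. Pooling the excesses of merged groups does not raise them either.

Let $\mathrm{ex}_1$ and $g_1$ be the excesses and the flow at this point, before the multiplication in (d). The final excess of $C$ is
$$\theta(C)\,\mathrm{ex}_1(C)-\sum_{e=(C',C)}\bigl(\theta(C)-\theta(C')\bigr)g_1(e).$$
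If $g_1(e)>0$, then $\pi'(C)-\pi'(C')=k(e)$. The circulation has non-positive cost, so $\sum k(e)(g_1(e)-g(e))\le\kappa D$. Negative costs, and the costs of arcs used by $g$, are $O(M^3)$ in absolute value, and flows are $O(Q^3)$. Hence the positive terms in the subtracted sums total at most $2\eta\kappa D\le3\varepsilon D$, and the negative terms are negligible.

The negative excesses total at most $D$ in absolute value, and multiplication by $\theta$ changes them by at most $2\varepsilon D$. Altogether $\Theta$ changes by at most $-\nu+5L\varepsilon D=-\nu+D/4$.

Next, $\beta(V)=\sum_C\mathrm{ex}(C)$ grows by at most $\sum_C(\theta(C)-1)\mathrm{ex}_1(C)$. If $\theta(C)>1$, then the offers of $C$ are saturated, so $\mathrm{ex}_1(C)$ is at most $Lw(C)$ minus its unmet demand. Also $2\ln\theta\ge\theta-1$, and $\theta(C)-1\ge\varepsilon$ if $C$ has unmet demand. So the second part of $\Pi$ falls by at least the total unmet demand $D-\nu$.

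The total decrease is at least $3D/4$, up to negligible terms. ∎

Initially $\Pi=O(L^2M)$. Summing Lemma 7 over the steps gives
$$\Theta+\frac{\beta(V)}\varepsilon+\frac12\sum_{\text{steps}}D\ \le\ O\Bigl(L^2M+L^2\sum_vw(v)\ln\frac{p(v)}{p_0(v)}\Bigr). \tag{5}$$
By (3) and the artificial supplies, $p(v)\le2\Gamma\Lambda^2p_0(v)$ before a step. A step at most doubles a price. So the right-hand side of (5) is at most $N^6$.

In particular there are fewer than $\Gamma$ steps. A step raises the prices outside $Y$ by a factor at most $e^{1/\Gamma}$. So a price has grown by less than a factor 8 since the node was last refined, or since the stage began. By Lemma 6, the invariant $x(e)\le X_j$ is preserved.

Hence $\beta(V)\ge-1$ after the step. Inequality (5) now restores the invariants on $\beta(V)$ and on $\sum_C|\mathrm{ex}(C)|\le\beta(V)+2D_1$. It also gives the operation bound of Theorem 2.

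**Increasing $z$.** It remains to prove that $z\le z^*$ and (A3) hold. We show by induction that $(z^*-z)p(t)\ge1/8$ immediately after each increase of $z$. By (3), we always have $(z^*-z)p(t)\le\Gamma$. Together with (A3) for the input and the stopping rule, these bounds keep $p(t)$ below $N^{O(1)}\Lambda$ times its input value.

Since $f$ uses only arcs with $\sigma^*=0$, we have $\sum_v b(v)y(v)=\sum_v r(v)y(v)$. By (A3) and (A4) for the input, this is at most $z^*-z$ plus a negligible multiple of $1/p(t)$.

Choose a node in each group $C$, choosing the sink in its own group, and let $\rho(C)$ be its value of $\rho$. If $g(e)>0$, then $\sigma(e)\le-\eta$ while $\sigma^*(e)\ge0$. So $g$ flows towards groups with larger $\rho$, and
$$\sum_C\frac{\mathrm{ex}(C)}{\rho(C)}\le\sum_C\frac{\beta(C)}{\rho(C)} .$$
Combining this with (4), and using $\rho(t)=p(t)$, we obtain
$$\sum_C\frac{\mathrm{ex}(C)-\text{negligible}}{\rho(C)}\le z^*-z .$$

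Increasing $z$ lowers both sides equally. Afterwards all excesses are at least $1/4$. Hence $z^*-z\ge1/(8\rho(C))$ for every group $C$. For the group of the sink this completes the induction. With (1) and (3) it also gives $y(v)\le9\Gamma p(v)/p(t)$ for all $v$.

The stage stops immediately after an increase of $z$, so (A3) holds with $c=11$. Conditions (A1) and (A2) follow from the invariants and (3). This completes the proof of Theorem 2. ∎

## 6 Number of levels when cycles have gain close to 1

**Proof of Lemma 2.** Let $E^*$ be the set of arcs of $G$ with $\sigma^*(e)\le 3N^2R^{-K}$. This set does not change during the computation.

Suppose that Refine enlarges $H$ because of an arc $e$. By (1), $\sigma^*(e)\le2N^2R^{-K}$. The arc and the links between its ends stand for a closed walk in $E^*$ of length $N^{O(1)}$. The links have slack 0, so $|\sigma(e)|$ is the absolute value of the log-gain of this walk. It suffices to show that the non-zero log-gains of such walks have $O(\ell\log^2N)$ orders of magnitude to base $R$.

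Take a cycle in $E^*$ with at most $\ell$ arcs, used in either direction. Since $R^K\ge B^{2\ell}$, its unperturbed log-gain has absolute value at most
$$\ell\,(3N^2R^{-K}+N^3\delta)<B^{-\ell}/2 .$$
The unperturbed gain is a ratio of two integers not exceeding $B^\ell$. So it is exactly 1.

By ball growing [21], we can remove $O(N\log N/\ell)$ arcs from $E^*$ so that each remaining connected part has radius at most $(\ell-1)/2$. The fundamental cycles of breadth-first trees in these parts have unperturbed gain 1. So we can rescale the nodes to give every remaining arc unperturbed gain 1.

The perturbed log-gain of each of our closed walks is therefore an integer combination of $q=O(\ell\log N)$ fixed real numbers. These are the rescaled log-gains of the removed arcs and $\ln(1+\delta)$. The coefficients are bounded by $N^{O(1)}$.

Consider $j$ non-zero combinations, each less than half of the preceding one in absolute value. Their $2^j$ subset sums are distinct. Each subset sum is an integer combination of the same $q$ numbers, with coefficients at most $jN^{O(1)}$. Hence $2^j\le(jN^{O(1)})^q$, which gives $j=O(q\log N)=O(\ell\log^2N)$. Taking every second order of magnitude produces such a sequence, and each order adds $O(1)$ elements to $H$. ∎

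## 7 Computing a circulation locally

We use the dynamic minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [22, Section 3].

**(T3)** Let a graph with at most $\mu$ arcs undergo arc insertions and changes of arc gradients and of positive arc lengths. Let these numbers and the inverse lengths be quasi-polynomially bounded. Write $\|\Delta\|$ for the length-weighted $\ell_1$ norm of a circulation $\Delta$. For some $\chi=\mu^{-o(1)}$ and given parameters $q,\tau,\vartheta>0$, a deterministic data structure maintains a flow as follows.

- A call either certifies that no non-zero circulation has $\mathrm{grad}\cdot\Delta\le-q\|\Delta\|$, or adds to the flow a circulation with $\mathrm{grad}\cdot\Delta=-\tau$ and $\|\Delta\|\le\tau/(\chi q)$.
- Arcs are reported, with their flows, often enough that the length of an arc times its unreported change of flow is at most $\vartheta$.
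- Initialisation takes $\mu^{1+o(1)}$ time, and each operation takes amortised time $\mu^{o(1)}(1+\tau/(\chi q\vartheta))$.

**Lemma 8.** *Consider a minimum-cost circulation problem with integer costs and with capacities which are multiples of $1/R$. Its size and all its data are bounded by $N^{O(1)}$. We are given a node $s_0$, a set $P$ of other nodes, and weights $w\ge1$ with the following properties.*

- *The arcs entering $s_0$ come from $P$ and have total capacity at most $D$, where $D\ge1/2$.*
- *The arcs entering any other node $v$ can be listed in $O(w(v))$ time.*
- *Arcs leaving $s_0$ have cost 0. Each node $v\notin P\cup\{s_0\}$ has one such arc, with capacity at least $w(v)$.*
- *A path which avoids $s_0$ and ends outside $P$ has no negative arc.*

*Then an optimal circulation can be found in $(w(P)+D)N^{o(1)}$ time.*

*Proof.* We grow a set $U$ of *explored* nodes, starting from $P$. The *local problem* contains the arcs entering $U\cup\{s_0\}$. For each unexplored tail $v\neq s_0$ of such an arc, it also contains the arc $(s_0,v)$, with its capacity replaced by $D+1$.

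The local optimum is at most the true optimum, which we denote by OPT. Indeed, decompose an optimal circulation into cycles. Drop those which contain an unexplored node but not $s_0$. In each other cycle with an unexplored node, replace the part from $s_0$ to the last such node by one arc. Neither change increases the cost.

We maintain a circulation $\xi$ in the local problem, initially zero. It may violate each lower or upper bound by less than $\zeta$, where $\zeta$ is a small inverse power of $N$. Thus each arc $a$ has two positive margins, $\xi(a)+\zeta$ and $\mathrm{cap}(a)+\zeta-\xi(a)$.

Let $\alpha=1/\ln N$, and let $\Psi$ be the sum of all margins raised to the power $-\alpha$. A new arc with zero flow contributes $O(1)$ to $\Psi$. For a large constant $A$ and a parameter $\lambda$, define
$$W=\lambda\,(\mathrm{cost}(\xi)-\mathrm{OPT})+\Psi+A\Bigl(D+1-\sum_{v\in U\setminus P}\xi(s_0,v)\Bigr).$$
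The gradient of $W$ does not depend on OPT. We start with $\lambda=N^{-O(1)}$ so small that $W=O(w(P)+D)$, and we double $\lambda$ $O(\log N)$ times. We choose $\zeta$ sufficiently small in terms of the final $\lambda$.

We explore a node $v$ as soon as the reported flow on $(s_0,v)$ reaches $w(v)/2$. The true flow is then between $0.4w(v)$ and $0.6w(v)$, by the accuracy chosen below. We restore the true capacity of this arc and insert the arcs entering $v$. This raises $\Psi$ by $O(w(v))$ and lowers the last term of $W$ by at least $0.4Aw(v)$. So $W$ falls by at least $w(v)$.

It follows that $\xi$ always satisfies the true capacities to within $\zeta$. Optimal potentials are bounded by $N^{O(1)}$, so duality gives $\mathrm{cost}(\xi)\ge\mathrm{OPT}-\zeta N^{O(1)}$. Hence $W\ge\Psi-1$.

Run (T3) with the gradient of $W$. The length of an arc is $\alpha$ times the sum of its two margins raised to the power $-1-\alpha$. Both are evaluated at the reported flows. Take $q=1/4$, $\vartheta=\chi/\log^2N$ and $\tau=\chi q\vartheta$.

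Margins are at most $N^{O(1)}$, so the length of an arc is $\Omega(\alpha)$ divided by its smaller margin. Thus the reported margins have relative error $O(\chi/\log N)$, also during an augmentation. The error in each gradient is at most $O(\chi/\log N)$ times the length. So each augmentation lowers $W$ by at least $\tau/2=N^{-o(1)}$.

Suppose that (T3) gives its certificate. Then $\nabla W\cdot\Delta\ge-\|\Delta\|/2$ for every circulation $\Delta$, with the true gradient and lengths. Let $\Delta$ lead from $\xi$ to an optimum of the local problem. It changes each margin by a relative amount $u\ge-1$, and $|u|/2-u\le3/2$ for such $u$. Summing over the margins gives
$$\lambda\,(\mathrm{cost}(\xi)-\mathrm{OPT})\le A(D+1)+2\alpha\Psi. \tag{6}$$

We now double $\lambda$ and update all gradients. By (6), this raises $W$ by at most $A(D+1)+2\alpha(W+1)$. Over $O(\log N)$ doublings, both $W$ and its total increase are therefore $O((w(P)+D)\log N)$.

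This bounds the total explored weight, and it bounds the number of augmentations by $(w(P)+D)N^{o(1)}$. It also keeps all margins above $\exp(-O(\log^2N))$. After padding the graph to size at least $\exp(\log^{2/3}N)$, all numbers are quasi-polynomially bounded in its size, as (T3) requires.

For a sufficiently large final $\lambda=N^{O(1)}$, inequality (6) gives $\mathrm{cost}(\xi)\le\mathrm{OPT}+1/(2R)$. So the local problem with the true capacities has optimum less than $\mathrm{OPT}+1/R$. By integrality its optimum is OPT. We solve it by (T1). ∎

## 8 Further questions

The exponent $3/2$ arises twice. Each arc takes part in about $\sqrt m\log B$ doublings of prices, and we compute highest-gain paths to about $\sqrt m$ hubs. Can an exact maximum generalised flow be found in $m^{1+o(1)}\log B$ operations?

Randomisation is used in the perturbation, in the choice of hubs, and in (T2). Is there a deterministic algorithm with the same bound?

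The support of an optimal flow has a short description, although the flow itself may not. Can the support be found in $m^{3/2+o(1)}\log B$ bit operations?

Finally, the minimum-cost generalised flow problem is now known to be solvable in strongly polynomial time [23]. Can it be solved exactly in a subquadratic number of operations when its data are small fractions?
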